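# Loss in a Poisson-Fed Token Bucket Filter with Many Packet Sizes: PSPACE-Completeness and a Superpolynomial Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a token bucket filter with Poisson arrivals, independent packet sizes and a FIFO buffer of length $L$, measured in tokens. The known exact model has exponentially many states. We prove two lower bounds, both for filters whose number of packet sizes grows with $L$. First, with sizes in unary and intensities in binary, it is PSPACE-complete to decide whether a given class loses almost all or almost none of its packets. The hard instances are heavily overloaded. Second, without any complexity assumption, there are filters for which every representation of the loss ratio as a quotient of exponential polynomials in the intensities has degree at least $2^{L^c}$. This holds even if the representation need only be exact on a small open set of light loads. A bound of the same form follows for the number of states of exact reduced Markov models with eigenvalues linear in the intensities, including all lumpings of the known model.

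## I. Introduction

A token bucket filter delays packets until enough tokens have accumulated, and discards packets which do not fit in its buffer. If all packets have the same size, backlog minus tokens is a one-dimensional Markov chain [2]. For variable sizes, Schiøler, Leth and Majumder [1] obtain exact loss, backlog and delay statistics from a *full state model*, which records the string of buffered sizes. They bound its exponential cardinality from above, and set aside a mean field reduction because its error would be hard to control. This leaves open whether the large state space is a property of their method or of the filter.

There is reason to hope for a small model. Without waiting, Poisson classes sharing a capacity $L$ are solved by a recursion of length $L$ [3]. The filter itself has an exact model with $L+M+1$ states, where $M$ is the bucket size, if the buffer space of the head packet is released token by token. The only difference in [1] is that this space is released when the packet leaves. Related queues with limited memory and volume-dependent service are treated by estimates when exact results are unavailable [4].

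We show that this difference makes approximating the loss ratio PSPACE-hard in overload. We also show that it forces exact formulas to have superpolynomial degree at every load. Both results use a growing number of packet sizes. Earlier hardness results concern loss networks [5], optimal control of queueing networks [6] and multidimensional constrained random walks [7]. Here there is one buffer, no control, and the input has no memory.

Our reduction starts from independent set reconfiguration [8], [9]. The closest precedent for encoding reconfiguration in sums of small integers is [10]. The separation of time scales is in the style of metastability theory [11].

We first state the model and the results. We then introduce a combinatorial game and construct a filter which plays it. A continuous time analysis connects the game to the loss ratio, after which both lower bounds are derived. The lemmas are proven in the appendices.

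## II. Token Bucket Algorithm and Main Results

A *filter* consists of a buffer length $L$, a bucket size $M$ and a set of sizes $Z\subseteq\{1,\dots,\min(L,M)\}$. Packets of size $l$ arrive in independent Poisson streams of intensity $\lambda_l$. The replenishment period is the time unit, and the *load* is $\sum_l l\lambda_l$.

The state is $(T,\mathbf z)$, where $T$ counts tokens and $\mathbf z=z_1z_2\cdots$ lists the buffered sizes. Their sum $|\mathbf z|$ is the backlog. The rules are those of [1].

- At an integer time, if the buffer is nonempty and $T+1\ge z_1$, the head leaves and $T$ becomes $T+1-z_1$. Otherwise $T$ becomes $\min(M,T+1)$.
- A packet of size $l$ is lost if $|\mathbf z|+l>L$. Otherwise, if the buffer is empty and $T\ge l$, it leaves at once and consumes $l$ tokens. In the remaining case it joins the tail.

We keep only the closed set of states in which the buffer is empty or $T<z_1$. There are at most $(M+1)2^L$ of them. A packet of size $l$ which becomes the head at a departure leaves exactly $l$ periods later.

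Let $\mathbf Q(\lambda)$ be the generator for arrivals and $\mathbf H$ the transition matrix for replenishment. After $L+M$ periods without arrivals, the buffer is empty and the bucket is full. Hence $\exp(\mathbf Q)\mathbf H$ has a unique stationary vector $\pi$. The loss ratio of size $l$ is

$$\mathcal L(l)=\pi\int_0^1\exp(\mathbf Qt)\,dt\;\mathbf v,\tag{1}$$

where $\mathbf v$ is the indicator of $|\mathbf z|>L-l$. In particular, $\mathcal L(1)$ is the fraction of time the buffer is full. We also use (1) when some intensities vanish.

**Theorem 1.** *Let the filter be given in unary and the intensities as rationals in binary.*

*(a) Each loss ratio can be computed to within $2^{-b}$ in space polynomial in $b$ and the input length.*

*(b) It is PSPACE-hard to distinguish $\mathcal L(1)\ge1-2^{-L}$ from $\mathcal L(1)\le2^{-L}$.*

*(c) It is PSPACE-hard to compute the mean backlog, or the mean waiting time of a given class, to within $1/3$.*

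An *exponential polynomial of degree at most $d$* is a finite sum $\sum_jP_j(\lambda)e^{\varphi_j(\lambda)}$, where the $P_j$ are real polynomials of degree at most $d$ and the $\varphi_j$ are real linear forms. The number of terms is unrestricted.

**Theorem 2.** *There are $c>0$ and filters with $M=L$ arbitrarily large which have the following property. If $\mathcal L(1)=U/V$ on some nonempty open set of positive intensities, where $U,V$ are exponential polynomials of degree at most $d$, then $d\ge2^{L^c}$.*

A *reduced model with $N$ states* is an expression of the form (1), with a unique stationary vector, in which:

- the generator $\mathbf Q$ is linear in $\lambda$, and its eigenvalues are real linear forms in $\lambda$;
- the entries of the stochastic matrix $\mathbf H$ and of $\mathbf v$ are rational functions of $\lambda$ of degree at most $N$.

The eigenvalue condition holds whenever $\mathbf Q$ is triangular. It holds for the full state model, since accepted arrivals increase $|\mathbf z|-T$. It therefore holds for every lumping of that model by a fixed partition.

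**Corollary 3.** *There is $c'>0$ such that, for all sufficiently large filters of Theorem 2, a reduced model which gives $\mathcal L(1)$ exactly on some nonempty open set of positive intensities has at least $2^{L^{c'}}$ states.*

## III. Combinatorial Model

Let $I',J'$ be independent sets of equal size, at least two, in a graph. Their *jump distance* $\ell\le\infty$ is the least number of steps from $I'$ to $J'$ through independent sets, where each step replaces one vertex. We use two published facts.

- Deciding whether $\ell<\infty$ is PSPACE-complete ([8]; [9], Theorem 3 and Section 4).
- There are instances with $O(s)$ vertices and finite jump distance of order $2^s$ ([9], Theorems 1 and 4).

The *exchange game* has a word $\omega_1\cdots\omega_K$, with $K=2h$, and $n$ players. A player at position $p\in\{0,\dots,K\}$ holds the stack $\omega_1\cdots\omega_p$. In a move, a player at $p$ gives its top letter to another player at $p'$, provided that $\omega_p=\omega_{p'+1}$. Their positions become $p-1$ and $p'+1$.

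At the *start*, one player, the *supplier*, is at $K$ and the others are at $0$. At the *goal*, two players are at $h$ and the others are at $0$.

**Lemma 1.** *From the graph and $I',J'$ one can construct in polynomial time a game with $n\ge4$ and $K\ge3n$, in which the two halves of $\omega$ are rearrangements of each other, such that:*

*(a) If $\ell<\infty$, some play reaches the goal while the supplier stays at positions at least $h$.*

*(b) Every play reaching the goal has at least $\ell-1$ moves whose giver is not at $h$. In particular, there is no such play if $\ell=\infty$.*

## IV. Probabilistic Model for the Saturated Buffer

### A. Packet sizes and intensities

Put $W=4nK$. Give distinct letters distinct *codes*, chosen among the multiples of $W$ in $[WK,2WK)$. Thus no code is a sum of two or more codes. Let $x_p$ be the code of $\omega_p$, and define

$$X=\sum_{p=1}^Kx_p,\qquad\Gamma=2WK^2,\qquad m=\Gamma+1,\qquad Y=K\Gamma+X.$$

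Both $X$ and any sum of at most $n$ codes are less than $\Gamma$. For an integer $R$ fixed below, put

$$D=RY,\qquad L=M=nD+Y.$$

The set $S$ of *large* sizes consists of

$$y_p=D+p\Gamma+x_1+\dots+x_p\quad(0\le p\le K),$$

$$g_p=y_p+x_{p+1}=y_{p+1}-\Gamma\quad(0\le p<K).$$

Both $y_p$ and $g_p$ have *position* $p$, and $g_p$ is called a *gate*. Note that $y_h=D+Y/2$ and $y_K=D+Y$. We take $Z=S\cup\{1,m\}$. Packets of size $m$ are *fillers*, and packets of size $1$ are *probes*.

The *tier* $\theta(z)$ of an integer $z$ is $0$ for $z<g_{h-1}$, is $1$ for $g_{h-1}\le z<y_h$, and is $2$ for $z\ge y_h$. For $q\in[1/2,3]$ and $\Lambda=2^\mu$, with $\mu$ an integer, put

$$w(z)=q^{z-D}\Lambda^{8\theta(z)}.$$

The intensities are

$$\lambda_z=\Theta w(z)\ \ (z\in S),\qquad\lambda_m=r,\qquad0\le\lambda_1\le1/\Theta,\tag{2}$$

where $\Theta$ is large and $rD$ is an integer within $1$ of $14\ln\Lambda$.

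We write $a\lesssim b$ if $a\le(\mu\Lambda^{1/R})^{P(K)}b$, where $P$ is a polynomial independent of $R,\mu,q$. One such $P$, with positive integer coefficients, serves for all estimates below. We fix $R=4P(K)$ and assume $\mu\ge R^2$. The hidden factor is then at most $\Lambda^{1/2}$. The filter has polynomial size and does not depend on $\mu$, $q$ or $\Theta$.

### B. Change of coordinates

The limit $\Theta\to\infty$ is described by the *saturated system*. It has no probes, and fillers arrive at rate $r$. Each departing large packet is replaced at once by a large packet, drawn with probabilities proportional to $w$ among the sizes which fit. The buffer holds $n$ large packets, and has no room for another since $Y<D$.

We regard a large packet and its replacements as a *cell*. The cells are numbered cyclically in service order, and from now on $z_i$ is the size of cell $i$. A *round* is the interval between consecutive departures of large packets. Its length lies in $[D,D+Y]$.

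At the start of a round, let *pile* $b_i$ be the number of fillers directly ahead of cell $i$. For the cell due to depart next, we also count the fillers which would fit in the free space. During the round, the old fillers ahead of that cell leave and at most $b_i$ new ones are accepted. These will stand directly ahead of its replacement.

The state now consists of the sizes, the piles and the index of the next cell. Its *level* is $k=\sum b_i$, and its *slack* is

$$f=L-\sum z_i-mk\in[0,\Gamma].$$

A *step* at cell $i$ has three parts.

1. Only $b_i-j$ fillers are accepted, for some $j\ge0$, and $b_i$ decreases by $j$. If $j>0$, we say that a *leak* occurs.
2. A new size $z'\le a$ is drawn, where $a=z_i+f+jm$.
3. The leftover $a-z'$ is divided by $m$. The quotient is added to $b_{i+1}$ and the remainder is the new slack. If the quotient is positive, we say that a *spill* occurs.

A leak requires fewer than $K$ filler arrivals in the last $D$ periods of the round. The whole pile leaks if no filler arrives during the round. Hence, given any past,

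$$\Pr(\text{leak})\lesssim\Lambda^{-14},\qquad\Pr(j=b_i)\gtrsim\Lambda^{-14}.\tag{3}$$

For every large size $z\le a$,

$$\Pr(z'=z\mid a)\gtrsim\Lambda^{-8(\theta(a)-\theta(z))}.\tag{4}$$

The estimates below likewise hold given any past.

### C. Partition of the state space

Let $\mathcal A$ consist of the states with one size $y_K$ and all others $y_0$. Let $\mathcal B$ consist of those with two sizes $y_h$ and all others $y_0$. Both have level $0$ and slack $0$. A state is *drained* if all positions are $0$.

**Lemma 2.**

*(a) The level is at most $K$, and equals $K$ in drained states.*

*(b) At a positive level, $f$ is not a multiple of $W$. In particular $1\le f<\Gamma$, and a step without a leak cannot raise a position.*

*(c) If $n$ large sizes have sum at most $L$, their tiers sum to at most $4$, with equality only for the sizes of $\mathcal B$. If the tiers sum to at least $3$, then $L-\sum z_i\le\Gamma$.*

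At level $0$ the cells play the exchange game until a spill occurs.

**Lemma 3.** *Let $\chi$ be the probability of reaching $\mathcal B$ before a spill.*

*(a) If $\ell<\infty$ and $q\in[2,3]$, then $\chi\ge1/2$ from every state in $\mathcal A$.*

*(b) Start at level $0$ with $n-1$ cells at position $0$. Then $\chi=0$ if $\ell=\infty$, and $\chi\le2^{2-\ell}$ if $q\le1$.*

Spills tend to drain the cells. Only $\mathcal B$ resists for longer than the time between leaks.

**Lemma 4.** *Let $\sigma$ be the number of steps until the state is drained, the state is in $\mathcal B$, or a leak has occurred. From any state:*

*(a) $E\sigma\lesssim\Lambda^8$, and a leak occurs by step $\sigma$ with probability $\lesssim\Lambda^{-6}$.*

*(b) The expected number of steps to a drained state is $\lesssim\Lambda^{16}$.*

Leaks from drained states restart the game. We distinguish two cases.

- The *open case* is $\ell<\infty$ and $q\in[2,3]$.
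- The *closed case* is either $\ell=\infty$, or $q\in[1/2,1]$ and $6\mu\le\ell-2$.

**Lemma 5.** *In the open case, the long-run fraction of steps ending outside $\mathcal B$ is $\lesssim\Lambda^{-1}$. In the closed case, the fraction ending in states which are not drained is $\lesssim\Lambda^{-1}$.*

## V. Continuous Time Results

Let $F(q)$ be the fraction of time the buffer of the saturated system is full. It is full throughout a round starting in $\mathcal B$. By Lemma 2, it is never full in a round starting in a drained state. Round lengths differ by at most a factor of two, so Lemma 5 gives

$$F(q)\ge1-\Lambda^{-1/2}\ \text{ (open case)},\qquad F(q)\le\Lambda^{-1/2}\ \text{ (closed case)}.\tag{5}$$

**Lemma 6.** *For fixed $\mu$, $F$ is a rational function of $q$. There is a polynomial $P_1$ such that, for $0<\varepsilon<1$ and $\Theta\ge2^{P_1(L,\mu)}/\varepsilon$, the filter with intensities (2) satisfies*

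$$|\mathcal L(1)-F(q)|\le\varepsilon.$$

*The mean waiting times of size $D$ in the two systems then also differ by at most $\varepsilon$.*

## VI. Bounding Computational Complexity

### A. Proof of Theorem 1

(a) Put $\mathbf G=\exp(\mathbf Q)\mathbf H$. Let $\mathbf e$ be the row vector indicating the empty buffer with a full bucket. Then

$$\pi=\mathbf e\,(\mathbf I-\mathbf G+\mathbf 1\mathbf e)^{-1}.\tag{6}$$

Expected hitting times of this state are at most

$$t_*=(L+M)\exp\Big((L+M)\sum\lambda_l\Big).$$

Solving the linear system by summing rewards up to that hitting time shows that the inverse has maximum row sum norm at most $1+2t_*$.

Thus exponentially many bits, and exponentially many Taylor terms for the exponential and its integral, suffice in (1). Powers and inverses of rational matrices have uniform circuits of polylogarithmic depth [12], and are therefore computable in polylogarithmic space [13]. Our matrices have exponential size, and their bits can be recomputed when needed. The total space is polynomial.

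(b) Take $q=2$ and $\mu=R^2+2L+4$. Choose $\Theta$ by Lemma 6 with $\varepsilon=2^{-L-1}$, and put $\lambda_1=1/\Theta$. The instance is computable in polynomial time. By (5), $\mathcal L(1)\ge1-2^{-L}$ if $\ell<\infty$, and $\mathcal L(1)\le2^{-L}$ otherwise.

(c) The mean backlog lies between $L\,\mathcal L(1)$ and $L-1+\mathcal L(1)$. Its values in the two cases of (b) differ by more than $2/3$.

In the saturated system, the waiting time of a large packet equals the backlog just after its acceptance. This is $L$ in $\mathcal B$ and at most $L-1$ in a drained state. In both cases a fraction $\gtrsim1$ of the steps accept size $D$. Indeed, any $n$ consecutive steps ending in $\mathcal B$ include such a step, and (4) applies in drained states.

By Lemmas 5 and 6, the mean waiting time of size $D$ is at least $L-o(1)$ in the open case and at most $L-1+o(1)$ in the closed case. ∎

### B. Example: load at most one

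Overload is essential for this form of hardness. Suppose the load is at most $1$, and observe $\xi=L-|\mathbf z|+T$ after each replenishment. Until $\xi$ reaches $L+M$, its increment is $1-A$, where the accepted work $A$ has conditional mean at most $1$.

The conditional mean increment of $\xi^2$ is therefore at least $\Pr(A=0)\ge e^{-1}$. So the empty buffer with a full bucket is reached from any state in expected time at most $e(L+M)^2$. Regenerative simulation then gives any fixed additive accuracy in polynomial time.

## VII. Bounding State Space Cardinality from Below

### A. Proof of Theorem 2

Use the graphs with $O(s)$ vertices and finite jump distance $\ell$ of order $2^s$. Then $L$ is polynomial in $s$. Take $\mu=\lfloor(\ell-2)/6\rfloor$, which exceeds $R^2$ for large $s$. By (5),

$$F\ge\tfrac12\ \text{ on }[2,3],\qquad0\le F\le2^{-\mu/2}\ \text{ on }[\tfrac12,1].\tag{7}$$

The inverse in (6) exists for all $\lambda\ge0$. Hence $\mathcal L(1)$ is real analytic on a connected neighbourhood of the closed orthant, and the identity $U=\mathcal L(1)V$ extends to that neighbourhood.

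Consider the surface (2) with $\lambda_1=0$, parametrized by $(q,\Theta)$. Since $V$ is entire and nonzero, some partial derivative of $V$ does not vanish identically on this surface. Choose one, $\partial V$, of least order, possibly zero. By the Leibniz rule,

$$\partial U=\mathcal L(1)\,\partial V$$

on the surface.

Differentiation does not increase the degree of an exponential polynomial. So on the surface, $\partial U$ and $\partial V$ are finite sums of terms

$$C(q)\,\Theta^je^{\Theta\psi(q)},$$

where $C,\psi$ are polynomials and $\deg C\le dY$. Collect terms with equal $(j,\psi)$. Choose an interval of $q$ on which the distinct $\psi$ have a fixed strict order and no nonzero coefficient $C$ vanishes.

Let $V_0(q)$ be the coefficient of the dominant term of $\partial V$ as $\Theta\to\infty$. Since $|\partial U|\le|\partial V|$, no larger term occurs in $\partial U$. Let $U_0(q)$ be the coefficient of the same term there. Lemma 6 gives $U_0=FV_0$ on the interval. Because $F$ is rational, this holds on all of $[1/2,3]$.

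Let $\|\cdot\|$ be the maximum norm on $[1/2,3]$. By Chebyshev's extremal inequality, a polynomial of degree at most $dY$ has norm at most $20^{dY}$ times its maximum modulus on any subinterval of length at least $1/2$. Applying this on the two intervals in (7) gives

$$\|U_0\|\le20^{dY}2^{-\mu/2}\|V_0\|,\qquad\|V_0\|\le2\cdot20^{dY}\|U_0\|.$$

As $V_0\ne0$, we obtain $d\ge(\mu-2)/(18Y)$. This is at least $2^{L^c}$ for a fixed $c>0$ and all large $s$. ∎

### B. Proof of Corollary 3

The matrices $\exp(\mathbf Q)$ and $\int_0^1\exp(\mathbf Qt)\,dt$ are the sums of the residues of $e^x(x\mathbf I-\mathbf Q)^{-1}$ and $e^xx^{-1}(x\mathbf I-\mathbf Q)^{-1}$, respectively. There are at most $N+1$ poles, each a linear form in $\lambda$ and of order at most $N+1$.

The entries are therefore exponential polynomials of degree $O(N^3)$ over a common polynomial denominator of degree $O(N^3)$. The entries of $\mathbf H$ and $\mathbf v$ also have a common denominator of that degree. By (6), with any unit row vector $\mathbf e$, and Cramer's rule, (1) is a quotient of exponential polynomials of degree $O(N^4)$. Theorem 2 applies. ∎

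## VIII. Conclusion

For general sets of packet sizes, the difficulty met in [1] belongs to the filter itself. In overload, even a coarse approximation of the loss ratio is PSPACE-hard. At any load, no lumping or other reduced model in the sense of Section II can be both exact and of polynomial size.

The results do not cover a fixed set of packet sizes, and Theorem 1(b) uses exponentially large intensities. The complexity under moderate overload remains open, as does the accuracy of mean field approximations for practical traffic.

## Appendix A: Proof of Lemma 1

Let the graph be $(\mathcal V,\mathcal E)$. Delete one vertex from each of $I',J'$ to obtain sets $I,J$ of size $k\ge1$. Number the vertices and edges together as $1,\dots,N$, and put $n=N+2$.

The letters are separators $\alpha_j$, keys $\beta_j$, locks $\gamma_e$ for $e\in\mathcal E$, and two further letters $\star$ and $\#$. An edge $e$ has the *track* $t_e=\beta_e\gamma_e$. The track $t_v$ of a vertex consists of $\beta_v$, then the locks of its incident edges, then $\star$. Put

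$$u=\alpha_1t_1\alpha_2t_2\cdots\alpha_Nt_N\alpha_{N+1},$$

and let $u_j$ be the prefix ending with $\alpha_j$. Define

$$s_I=u_N\cdots u_1\,(\beta_j)_{j\in\mathcal E\cup I}\,(\gamma_e)_{e\in\mathcal E}\,\star^k\,(\beta_v)_{v\in\mathcal V\setminus I},$$

and define $s_J$ likewise. With a bar denoting reversal, let

$$\omega=u\,\#\,\overline{s_J}\;\#\,\overline{s_I}\,\overline u.$$

The halves are rearrangements of each other, and $K\ge6N+2\ge3n$. On descending to $h$, the supplier hands out $u\,s_I\,\#$.

(a) The supplier gives $u$ to one player, the *collector*, and each $u_j$ to a separate player, *agent* $j$. It gives the first group of keys to their agents and the locks to the edge agents. The agents in $I$ take their locks and receive the stars. The remaining keys go to their agents, and $\#$ goes to the collector.

A jump sequence yields a sequence of $k$-sets from $I$ to $J$ in which the union of consecutive distinct sets is an independent $(k+1)$-set. Each change is made as follows. The entering vertex takes its locks and receives the star of the leaving vertex, which then returns its own locks.

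The agents end in the positions that handing out $s_J$ would have produced. Undo that procedure, with the collector receiving the letters $\overline{s_J}$. This reaches the goal.

(b) Follow a play until a player other than the supplier first reaches $p_*=|u|+1+|\mathcal V|-k<h$. Until then the supplier stays at or above $h$. Indeed, at $h$ it has given out $N+1$ copies of $\alpha_1$, so every other player holds one. None of them can receive its top letter $\omega_h=\alpha_1$.

Whenever the supplier has handed out at least $u\,u_N\cdots u_1$, exactly $N+2-j$ other players hold $\alpha_j$. So for each $j\le N$, exactly one holds $u_j$ followed by a prefix of $t_j$, and the remaining one holds $u$. We again call them the agents and the collector. Passing a separator between them only swaps roles. Their letters beyond $u_j$ and $u$ are exactly the further letters handed out. Only these further letters are counted below.

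Consider a maximal time interval during which all $k$ stars are handed out. They are held by a set $C$ of vertex agents. At the beginning of the interval, the only vertex keys handed out are those of $I$, so $C=I$. Afterwards $C$ changes only when an agent $v$ receives a star from another agent. At that moment all vertices of $C\cup\{v\}$ hold their locks, so this set is independent.

When the collector reaches $p_*$, it holds $\#$, so the play is in such an interval. It also holds all vertex keys outside $J$, so $C=J$.

The successive sets $C\cup\{v\}$, preceded by $I'$ and followed by $J'$, form a jump sequence, possibly with repetitions. Hence agents have given stars at least $\ell-1$ times, always from positions below $h$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** We have $km\le Y<(K+1)m$. In a drained state,

$$L-\sum z_i-Km\ge X-K-nx_1\ge WK^2-K-2nWK\ge0.$$

This proves (a). For (b), note that $f\equiv-k\pmod W$ and $K<W$, while raising a position takes at least $\Gamma$ extra space.

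For (c), a size of tier $2$ exceeds $D$ by at least $Y/2$. The size of tier $1$ exceeds $D$ by $Y/2-\Gamma>Y/3$. The total excess is at most $Y$. ∎

**Lemma 3(b).** Moves conserve letters, so every configuration $(p_i)$ of a play has $\sum y_{p_i}=L$. A state with these positions has no gates and zero slack. Call it *tight*.

Suppose the positions of a level $0$ state arise from such a configuration by removing one top letter, of code $x$. Then

$$f=\Gamma+x-\sum_{i:\ z_i\text{ a gate}}x_{p_i+1}.\tag{8}$$

If two or more letters are removed, then $L-\sum z_i>\Gamma$, which is impossible at level $0$. In particular, the initial state in (b) has the start positions, or these with one letter removed.

From a tight state, the only change without a spill is from some $y_p$ to $g_{p-1}$. From a state of type (8), a further fall in position spills. A rise requires $f=\Gamma$ and a cell at a gate. By (8), the gate codes then sum to $x$, so there is exactly one gate and its code is $x$. The result is tight, and is either the previous configuration or one obtained from it by a move.

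The tight states visited before a spill therefore follow a play. This proves the claim for $\ell=\infty$.

Now let $q\le1$. Call a step a *trial* if it starts in a tight state and changes a size $y_p$ with $p\ne h$. Since $w(y_{p-1})\ge w(g_{p-1})$, each trial spills with conditional probability at least $1/2$. By Lemma 1(b), reaching $\mathcal B$ needs at least $\ell-2$ trials without a spill, as one move may be under way initially. ∎

**Lemma 3(a).** For size vectors with sum at most $L$, put $\nu(\mathbf z)=\prod_iw(z_i)$. A draw at level $0$ resamples one coordinate from its conditional law under $\nu$. Such resampling preserves $\nu$. On $\mathcal A$, $\nu$ has the value $\nu_0=q^Y\Lambda^{16}$.

Each move of the play in Lemma 1(a) can be realized as follows.

1. The cells keep their sizes until the giver's turn. The giver falls from $y_p$ to $g_{p-1}$.
2. Each cell takes the largest size which fits, for $n$ steps and then until the receiver has just had its turn. All cells reach their gates, and no position changes.
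3. The other $n-1$ cells leave their gates without changing position. By (8), $f<\Gamma$ before each of these steps, and $f=\Gamma$ after the last.
4. The receiver rises.

No spill occurs, and the supplier's cell always has tier $2$. So $\nu\ge q^{-\Gamma}\nu_0$ throughout. In every step, the old or the new size is the largest which fits, and $w$ is increasing. Each transition $\zeta\to\zeta'$ of this path thus satisfies

$$\nu(\zeta)\Pr(\zeta\to\zeta')\ge q^{-\Gamma}\nu_0/|S|.\tag{9}$$

After erasing loops, the path has at most $\Omega=n|S|^n$ transitions.

Consider the chain on level $0$ in which each draw is conditioned not to spill. It has invariant measure $\nu$, and its transition probabilities dominate the original ones. An excursion from $\zeta$ visits a state $\eta$ at most $\nu(\eta)/\nu(\zeta)$ times on average. The mean number of excursions until one begins with $\zeta\to\zeta'$ is the reciprocal of that transition probability.

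Summing along the path and using (9), the expected number of visits to $\eta$ before $\mathcal B$ is at most

$$\Omega|S|q^\Gamma\nu(\eta)/\nu_0.$$

This also bounds the visits of the original chain before $\mathcal B$ or a spill.

A size vector produced by a spill from level $0$ has $L-\sum z_i\ge\Gamma+W$. Its tiers sum to at most $2$ by Lemma 2(c), so its weight is at most $q^{-\Gamma-W}\nu_0$. Since resampling preserves $\nu$,

$$\sum_\eta\nu(\eta)\Pr(\text{spill}\mid\eta)\le\Omega q^{-\Gamma-W}\nu_0.$$

Hence $1-\chi\le n^2(2K+1)^{2n+1}2^{-4nK}\le1/2$. ∎

## Appendix C: Proof of Lemma 4

Consider a step without a leak at a cell of positive position, so that $a\ge y_1\ge D+m$. Drawing the largest size not exceeding $a-m$ causes a spill. This size has tier $\theta(a-m)$, which is at least $\theta(a)-1$ unless $a=y_h$. By (4), a spill has probability $\gtrsim\Lambda^{-8}$ if $a\ne y_h$, and $\gtrsim\Lambda^{-16}$ in any case.

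If $a=y_h$, the level is $0$ by Lemma 2(b). With probability $\gtrsim1$ the cell takes $y_h$, leaving zero slack.

Unless the state is now in $\mathcal B$, some cell of positive position has a size other than $y_h$. This is because the total excess over $D$ is $Y$, each $y_h$ contributes $Y/2$, and the cells at position $0$ together contribute less than $\Gamma$. With probability $\gtrsim1$ all sizes are kept until that cell's turn, at which $a\ne y_h$.

Thus, within any $2n$ steps, with probability $\gtrsim\Lambda^{-8}$ either $\sigma$ is reached or the level rises. Before $\sigma$ the level cannot fall, so it rises at most $K$ times. This gives $E\sigma\lesssim\Lambda^8$, and (3) gives the bound on leaks.

For (b), level $0$ is left after $\lesssim\Lambda^{16}$ steps on average. From a positive level, $\mathcal B$ cannot be reached without a leak. So by (a), the state at the next $\sigma$ is drained with probability at least $1/2$. Repeat on failure. ∎

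## Appendix D: Proof of Lemma 5

By Lemma 2, steps without leaks keep a drained state drained and leave its piles unchanged.

**Closed case.** Consider $t=\Lambda^{18}$ steps from any state. A drained state is reached after $\lesssim\Lambda^{16}$ steps on average.

Each leak from a drained state starts an *excursion*, which we follow until the next $\sigma$. It starts with $n-1$ cells at position $0$. Say that it *fails* if it ends in $\mathcal B$ or by another leak. To reach $\mathcal B$ without another leak, it must start at level $0$ and avoid spills. By Lemmas 3(b) and 4(a), it fails with probability $\lesssim\Lambda^{-6}$.

By (3), the expected number of excursions is $\lesssim\Lambda^4$. Their expected total length is $\lesssim\Lambda^{12}$, and the probability that any fails is $\lesssim\Lambda^{-2}$. The expected number of steps ending in states which are not drained is therefore

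$$\lesssim\Lambda^{16}+\Lambda^{12}+t\Lambda^{-2}\lesssim t/\Lambda.$$

**Open case: reaching $\mathcal B$.** Fix a drained state and a nonempty pile $i$, of size $j$. Call a leak *good* if all sizes are $y_0$ just before it, the whole of pile $i$ leaks, and cell $i$ then draws $y_j$. This size fits, since

$$a=D+jm+X-K=D+j\Gamma+X-(K-j)\ge y_j.$$

By (3) and (4), in a block of $2n$ steps the first leak occurs and is good with probability $\gtrsim\Lambda^{-14}$. Any leak in the block has probability $\lesssim\Lambda^{-14}$. So the first leak comes after $\lesssim\Lambda^{14}$ steps on average, and is good with probability $\gtrsim1$.

If $j=K$, a good leak leads to $\mathcal A$. Suppose $j<K$. Until another leak, the level $k$ is positive and all other cells stay at position $0$.

The position $p$ of cell $i$ satisfies $p+k\ge K$ during this time. This holds initially, and a fall by $v\ge1$ positions has leftover at least

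$$f+v\Gamma+(v-1)W\ge vm.$$

Consequently, a step at another cell has leftover at most $Y-km-p\Gamma\le X<m$, and cannot spill. By Lemma 4(a), with probability at least $1/2$ a drained state is reached without another leak. Pile $i$ has then been merged into pile $i+1$.

From any state, now make the following attempt.

1. Wait until $\sigma$ for a drained state or $\mathcal B$.
2. Merge the piles $1,\dots,n-1$ successively into pile $n$.
3. Reach $\mathcal A$ by one more good leak.
4. Reach $\mathcal B$ by the next $\sigma$.

By the above and Lemma 3(a), the attempt succeeds with probability $\gtrsim1$ and has expected length $\lesssim\Lambda^{14}$. Restarting on failure, we reach $\mathcal B$ after $\lesssim\Lambda^{14}$ steps on average.

**Open case: staying in $\mathcal B$.** Start in $\mathcal B$ with sizes $\mathbf z^0$. Since resampling preserves $\nu$, induction on $t$ gives

$$\Pr(\text{no spill before step }t,\ \text{sizes }\mathbf z\text{ after step }t)\le\nu(\mathbf z)/\nu(\mathbf z^0).$$

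By Lemma 2(c), the ratio is $\lesssim\Lambda^{-8}$ outside $\mathcal B$, and $\lesssim\Lambda^{-16}$ if step $t$ spills. Summing over size vectors and over earlier spills, each of the first $\Lambda^{15}$ steps ends outside $\mathcal B$ with probability $\lesssim\Lambda^{-1}$.

Together with the hitting time bound, this shows that any block of $\Lambda^{15}$ steps has on average $\lesssim\Lambda^{14}$ steps ending outside $\mathcal B$. ∎

## Appendix E: Proof of Lemma 6

A *regeneration* is a departure which leaves exactly $n-1$ packets in the buffer, all of size $D$. Put

$$\kappa=\tfrac12e^{-3L(r+1)}\Big(\sum_{z\in S}w(z)\Big)^{-5L}.$$

Note that $\log(1/\kappa)$ is polynomially bounded in $L$ and $\mu$.

In $3L$ periods either system accepts fewer than $5L$ large packets. Since $w(D)=1$, with probability at least $2\kappa$ no filler or probe arrives and every accepted packet has size $D$. In the saturated system this forces a regeneration.

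In the filter we also require at least $5L$ arrivals of size $D$ in each period. This fails with probability at most $15L^2/\Theta$, which is at most $\kappa$ for a suitable $P_1$. On the combined event, once the old content has left, each period ends with $n$ packets of size $D$. The next departure is then a regeneration.

Thus both systems regenerate within expected time $O(L/\kappa)$ from any state.

Observe the saturated system just after replacements. This gives a finite chain with one recurrent class and transition probabilities rational in $q$. Given its state, the length of the round and the expected time with a full buffer do not depend on $q$. Hence $F$ is rational.

Now start both systems at a regeneration, with the same filler arrivals. In the filter, the first large packet which fits after a large departure comes after an exponential delay of rate at least $\Theta$. Its size is independent of the delay and has the same law as in the saturated system. We couple these sizes.

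Apart from the delays, the buffers agree unless a probe arrives, a filler arrives during a delay, or a delay exceeds one period. This has probability at most $(2D+r+1)/\Theta$ per round.

Consider four quantities over a regeneration cycle: its length, the time with a full buffer, the number of accepted packets of size $D$, and their total waiting time. The expected number of coupled rounds is $O(L/\kappa)$, and so is the expected remaining length after a coupling failure. At most $t+2L$ packets are accepted in $t$ periods, and each waits at most $L$. The four expectations therefore differ between the systems by at most $\mathrm{poly}(L,r,1/\kappa)/\Theta$.

The statistics in the lemma are ratios of these expectations. The denominators are at least $1$ and the ratios are at most $L$. The stated bounds follow. ∎
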